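# On the Overlap Needed for Tractable Third Order Bounds on Convex Cells in Branch and Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Branch and bound with cubic underestimators uses overlapping balls because a nonconvex quadratic can be minimised efficiently over a ball. When the balls circumscribe the cubes of a grid in $\mathbb{R}^n$, an average point lies in $(\sqrt{\pi e/2}+o(1))^n$ of them. We ask whether a tighter convex cell could be used instead, assuming that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and that cells have polynomially bounded aspect ratio. We prove that the base $\sqrt{\pi e/2}=2.066\ldots$ is optimal: no convex enclosure of the cube with tractable quadratic subproblems achieves a smaller base for all large $n$. Under the same assumptions, quadratic minimisation is intractable over any sequence of convex bodies whose volume is exponentially smaller than that of their inertia ellipsoids, and cubic minimisation is intractable over every sequence of convex bodies. The hardness of quadratic minimisation extends to bodies within a factor $1+o(1)$ of a ball.

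## 1 Introduction

This paper concerns the bounding subproblem

$$\min_{x\in K} q(x), \tag{1.1}$$

where $K\subset\mathbb{R}^n$ is a convex cell of a branch and bound algorithm and $q$ is a Taylor polynomial of the objective. Fowkes, Gould, and Farmer (2011) take $K$ to be a ball of radius $r$. Using trust region techniques, they bound the minimum of a Hessian Lipschitz function over $K$ with an error of order $r^3$. Each ball produced by their splitting rule circumscribes a cube of a grid, and its volume exceeds that of the cube by the factor

$$(1+o(1))\,(\pi n)^{-1/2}(\pi e/2)^{n/2}. \tag{1.2}$$

This is also the average number of balls of the full grid that contain a given point. Cartis, Fowkes, and Gould (2015) keep the balls for the sake of tractability, and turn to parallel computation to cope with the extra subproblems. One would like to trim the balls, or replace them by some other convex set containing the cube, without losing the third order bound.

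We show that this cannot improve the exponential rate in (1.2). Put $\varepsilon_n=n^{-1/100}$, assume that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $K_n\subset\mathbb{R}^n$ be convex bodies that are polynomially bounded and have inverse polynomial inradius. Then (1.1) cannot be solved to accuracy $\delta$ in time polynomial in $n$ and $1/\delta$ in any of the following cases.

1. The polynomial $q$ is quadratic and, for all large $n$, $K_n$ contains $[-1,1]^n$ and has at most $(1-2\varepsilon_n)^n$ times the volume of the ball circumscribing this cube (Theorem 5.1).
2. The polynomial $q$ is quadratic and, for all large $n$, $K_n$ has at most $(1-2\varepsilon_n)^n$ times the volume of the ellipsoid with the same covariance matrix (Theorem 5.2).
3. The polynomial $q$ is cubic, with no further condition on $K_n$ (Theorem 6.1).

No symmetry, smoothness or explicit description of $K_n$ is required. The third case rules out polynomial time bounds of fourth order on all such cells.

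Hardness of (1.1) is known for many particular bodies. For quadratics these include simplices and boxes (Motzkin and Straus, 1965; Murty and Kabadi, 1987) and $\ell_p$-balls with fixed $p>2$ (Kindler, Naor, and Schechtman, 2010; Guruswami, Raghavendra, Saket, and Wu, 2016). For cubics they include the Euclidean ball (Nesterov, 2003). The closest general result that we know is that of Bhattiprolu, Lee, and Naor (2021). Under the Small Set Expansion hypothesis, they rule out constant factor approximation of quadratic maximisation over norm balls whose type 2 constant grows polynomially.

Our results concern inverse polynomial accuracy, but they apply much closer to the ball. This is necessary in order to determine the base in (1.2). For example, the body $(1-\theta)\sqrt n\,\mathcal{B}+\theta[-1,1]^n$, where $\mathcal{B}$ is the unit ball, contains the cube and is within a factor $1-\theta$ of a ball. By Urysohn's inequality its volume is at most $(1-\theta/5)^n\operatorname{vol}(\sqrt n\,\mathcal{B})$ for large $n$. It therefore falls under the first case when $\theta=10\varepsilon_n$, although its type and cotype constants tend to one.

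The proof rests on comparing a random point of $K$ with a Gaussian vector. Such comparisons also underlie the $\ell_p$ results above, where the norm is known explicitly. Here we show that small volume forces the smoothed squared distance to $K$ to have a large third derivative somewhere. We then use that derivative, whatever it may be, to encode a prescribed cubic form.

We define the subproblems in §2 and find the large derivative in §3. The reduction is given in §4 and is applied to boxes and general cells in §5. Fourth order bounds are treated in §6, and §7 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the $\ell_2$-norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $g$ for a standard Gaussian vector in $\mathbb{R}^n$. The letter $C$ denotes absolute constants.

For a symmetric third order tensor $T$, contraction gives a matrix $T[u]$, a vector $T[u,v]$ and a cubic form $T(y)=\sum T_{jkl}y_jy_ky_l$. We put $\|T\|=\max_{\|y\|=1}T(y)$.

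For a compact convex set $K$, let $\Pi_K$ be the Euclidean projection onto $K$ and let

$$\Phi_K(x)=\tfrac12\operatorname{dist}(x,K)^2.$$

The function $\Phi_K$ is convex, with $\nabla\Phi_K(x)=x-\Pi_K(x)$. Both $\nabla\Phi_K$ and $\Pi_K$ are monotone and 1-Lipschitz.

A random vector $X$ is *isotropic* if it has mean zero and identity covariance. It has *Poincaré constant at most* $M$ if $\operatorname{Var}h(X)\le M\,\mathbb{E}\|\nabla h(X)\|^2$ for all smooth $h$. For $g$ this holds with $M=1$, and also for Lipschitz $h$.

## 2 Description of the Subproblems

### 2.1 Tractable Cells

A sequence of convex bodies $K_n\subset\mathbb{R}^n$ is *well scaled* if, for some constant $b$ and all large $n$, $K_n$ lies in $n^b\mathcal{B}$ and contains a ball of radius $n^{-b}$.

The sequence is *$d$-tractable* if the value of (1.1) can be computed to within $\delta$, for every $q$ of degree at most $d$ with rational coefficients in $[-1,1]$, by Boolean circuits of size polynomial in $n$, $1/\delta$ and the input length. This covers deterministic and randomised polynomial time algorithms, even if they use polynomially many bits of advice depending on $n$ (Adleman, 1978). Balls are 2-tractable (Ye, 1992).

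On a well scaled body, rounding the coefficients of $q$ to $O(\log(n/\delta))$ bits changes the minimum by at most $\delta$. Coefficients of polynomial size can be handled by scaling. It follows that both properties are preserved by affine maps $x\mapsto D_nx+z_n$ with $\|D_n\|$, $\|D_n^{-1}\|$ and $\|z_n\|$ polynomially bounded, since an approximation of the map can be stored as advice.

A *bounding rule of order $d+1$* must at least do the following. Given a polynomial $f$ of degree at most $d$ with rational coefficients in $[-1,1]$, and a rational $r\in(0,1]$, it returns $\alpha$ with

$$0\le \min_{x\in rK_n}f(x)-\alpha\le C_nr^{d+1},$$

where $C_n=2^{\mathrm{poly}(n)}$. The bound of Fowkes et al. (2011) has order three on balls.

**Lemma 2.1.** *If $(K_n)$ has a polynomial time bounding rule of order $d+1$, then it is $d$-tractable.*

**Proof:** Apply the rule to $f(x)=r^dq(x/r)$ with $r=\delta/C_n$. The coefficients of $f$ lie in $[-1,1]$, and $r^{-d}\alpha$ is within $\delta$ of $\min_{K_n}q$. □

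### 2.2 A Hard Cubic Form

Call a symmetric third order tensor $T$ *admissible* if $\|T\|_F\le1$ and $T_{jkl}=0$ whenever two indices coincide. Our reductions start from the following construction of Nesterov (2003).

**Lemma 2.2.** *Consider a graph with $k\ge2$ vertices, edge set $E$ and clique number $\omega$. The form*

$$T(y)=\frac1k\sum_{\{i,j\}\in E}y_iy_jy_{ij},$$

*in $m=k+|E|\le k^2$ variables, is admissible and has $\|T\|=t_\omega$, where $t_j=k^{-1}\sqrt{2(1-1/j)/27}$. Moreover, $t_{j+1}-t_j\ge1/(8k^3)$ for $1\le j<k$.*

**Proof:** We have $\|T\|_F^2=|E|/(6k^2)$. Let the vertex variables have norm $a$ and the edge variables norm $\sqrt{1-a^2}$. Maximising $kT$ over the edge variables gives $\sqrt{1-a^2}\,(\sum_Ey_i^2y_j^2)^{1/2}$. By Motzkin and Straus (1965), the maximum of this sum is $a^4(1-1/\omega)/2$. The maximum of $a^2\sqrt{1-a^2}$ is $2/\sqrt{27}$, which gives $\|T\|$. Finally, $t_{j+1}-t_j\ge k^{-1}\sqrt{2/27}/(2j(j+1))\ge 1/(8k^3)$. □

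We will always take $n=k^{200}$. It is then NP-hard to distinguish $\|T\|\le t^-$ from $\|T\|\ge t^+$ for admissible $T$ on $\mathbb{R}^m$, where

$$m\le n^{1/100},\qquad 0\le t^-<t^+\le1,\qquad \Delta:=t^+-t^-\ge n^{-1/20}. \tag{2.1}$$

Fewer than $k$ pairs $(t^-,t^+)$ are needed for each $n$.

## 3 Finding a Large Third Derivative

Let $\Theta(K)$ be the third derivative at the origin of the smooth function $x\mapsto\mathbb{E}\,\Phi_K(x+g)$. It is a symmetric tensor, and differentiating the Gaussian density twice gives

$$\Theta(K)_{ijk}=\mathbb{E}\big[\partial_i\Phi_K(g)\,(g_jg_k-\delta_{jk})\big]. \tag{3.1}$$

In this section we show that if $K$ has small volume then $\Theta$ is large for some translate and dilate of $K$. We need three Lemmata. The first shows that no single direction carries much of $\Theta$.

**Lemma 3.1.** *Let $K$ be compact and convex with $0\in K$, and let $\Theta=\Theta(K)$. Then*

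$$\|\Theta[v]\|_F^2\le2\|v\|^2\quad\text{for all }v, \tag{3.2}$$

*so that $\|\Theta\|_F^2\le2n$, and*

$$\mathbb{E}\,\Phi_K(g)\le \frac n2-\frac14\|\Theta\|_F^2. \tag{3.3}$$

**Proof:** The functions $g_jg_k$ for $j<k$ and $(g_j^2-1)/\sqrt2$ are orthonormal and have mean zero. Bessel's inequality therefore gives

$$\big\|\mathbb{E}[h(g)(gg^T-I)]\big\|_F^2\le2\operatorname{Var}h(g) \tag{3.4}$$

for square integrable $h$. The function $h=v^T\nabla\Phi_K$ is $\|v\|$-Lipschitz, so its variance is at most $\|v\|^2$. This proves (3.2).

Odd Gaussian moments vanish, so we may replace $\nabla\Phi_K$ by $-\Pi_K$ in (3.1). Then (3.4) gives $\|\Theta\|_F^2\le2\,\mathbb{E}\|\Pi_K(g)\|^2$. Since $0\in K$, we have $(g-\Pi_K(g))^T\Pi_K(g)\ge0$, and hence $\|g\|^2\ge2\Phi_K(g)+\|\Pi_K(g)\|^2$. Taking expectations proves (3.3). □

Now write $\Psi_\sigma(x)=\mathbb{E}\,\Phi_K(x+\sigma g)$ for $\sigma>0$. A change of variables gives

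$$\Theta\big((K-x)/\sigma\big)=\sigma\nabla^3\Psi_\sigma(x). \tag{3.5}$$

The second Lemma uses Gaussian interpolation together with two applications of the Poincaré inequality, in the spirit of the second order inequalities of Chatterjee (2009).

**Lemma 3.2.** *Let $X$ be isotropic, with Poincaré constant at most $M$, and take its values in a compact convex set $K$. Let $0<\sigma_0<1$, and suppose that $\|\nabla^3\Psi_\sigma(x)\|_F\le S$ for all $x\in K$ and $\sigma\in[\sigma_0,1]$. Then*

$$\mathbb{E}\operatorname{dist}(g,K)^2\le\sigma_0^2n+M\sqrt n\,S.$$

**Proof:** Since $0=\mathbb{E}X\in K$, we have $aX\in K$ for $a\in[0,1]$. For $0\le a\le a_0:=\sqrt{1-\sigma_0^2}$, put

$$\sigma=\sqrt{1-a^2},\qquad \phi(a)=\mathbb{E}\,\Psi_\sigma(aX),\qquad H=\mathbb{E}\,\nabla^2\Psi_\sigma(aX).$$

The heat equation $\partial_\sigma\Psi_\sigma=\sigma\operatorname{tr}\nabla^2\Psi_\sigma$ and the isotropy of $X$ give

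$$\phi'(a)=\mathbb{E}\big[X^T\nabla\Psi_\sigma(aX)\big]-a\operatorname{tr}H=\mathbb{E}\big[X^TR(X)\big],$$

where $R(x)=\nabla\Psi_\sigma(ax)-aHx$. Apply the Poincaré inequality first to the entries of $R$, and then to those of the Hessian:

$$\sum_i\operatorname{Var}R_i(X)\le Ma^2\,\mathbb{E}\|\nabla^2\Psi_\sigma(aX)-H\|_F^2\le M^2a^4S^2.$$

As $X$ has mean zero, the Cauchy-Schwarz inequality yields $|\phi'(a)|\le\sqrt n\,Ma^2S$. Also $\phi(a_0)\le\sigma_0^2n/2$, because $a_0X\in K$. Hence

$$\mathbb{E}\,\Phi_K(g)=\phi(0)\le\tfrac12\sigma_0^2n+\tfrac13M\sqrt n\,S. \qquad\square$$

The third Lemma shows that a body which nearly contains a Gaussian vector has large volume.

**Lemma 3.3.** *Suppose that a convex body $K$ contains a ball of radius $\rho\le1$, and that $\mathbb{E}\operatorname{dist}(g,K)^2\le\tau^2n$ with $\tau>0$. Then*

$$\operatorname{vol}(K)^{1/n}\ge\sqrt{2\pi e}\,\exp\big(-4n^{-1/2}-4\tau\log(2n/\rho)\big).$$

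**Proof:** The map $\Pi_K$ is a monotone 1-Lipschitz gradient. It therefore has, almost everywhere, a symmetric Jacobian $P$ with eigenvalues in $[0,1]$. Gaussian integration by parts gives

$$\mathbb{E}\operatorname{tr}(I-P(g))=\mathbb{E}\big[g^T(g-\Pi_K(g))\big]\le\tau n.$$

Let $\Omega$ be the set of $x$ at which such a Jacobian exists, $\operatorname{tr}(I-P(x))\le4\tau n$, and $|\|x\|^2-n|\le3\sqrt n$. By the inequalities of Markov and Chebyshev, $\mathbb{P}(g\in\Omega)\ge1-\frac14-\frac29>\frac12$. Bounding the Gaussian density on $\Omega$, we obtain

$$\operatorname{vol}(\Omega)\ge\tfrac12(2\pi e)^{n/2}e^{-3\sqrt n/2}.$$

Put $s=\rho/(2n)$. The Lipschitz map $x\mapsto\Pi_K(x)+sx$ is injective, by monotonicity. Since $\|x\|\le2\sqrt n$ on $\Omega$, it sends $\Omega$ into $K+\rho n^{-1/2}\mathcal{B}$, which lies in a translate of $(1+n^{-1/2})K$.

For $p\in[0,1]$, the weighted arithmetic-geometric mean inequality gives $p+s=p(1+s)+(1-p)s\ge s^{1-p}$. Thus $\det(P+sI)\ge s^{4\tau n}$ on $\Omega$. By the area formula,

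$$(1+n^{-1/2})^n\operatorname{vol}(K)\ge s^{4\tau n}\operatorname{vol}(\Omega),$$

and we take $n$-th roots. □

**Theorem 3.4.** *Fix $b$ and let $n$ be sufficiently large. Let $K\subset\mathbb{R}^n$ be a convex body containing a ball of radius $n^{-b}$, and suppose that*

(A1) *some isotropic random vector with Poincaré constant at most $1/\varepsilon_n$ takes its values in $K$;*

(A2) $\operatorname{vol}(K)^{1/n}\le(1-\varepsilon_n)\sqrt{2\pi e}$.

*Then there are $x\in K$ and $\sigma\in[\varepsilon_n^2,1]$ such that $\|\Theta((K-x)/\sigma)\|_F^2\ge n^{0.86}$.*

**Proof:** Suppose not. Since $n^{0.86}=n\varepsilon_n^{14}$, equation (3.5) allows us to apply Lemma 3.2 with $\sigma_0=\varepsilon_n^2$, $S=\sqrt n\,\varepsilon_n^5$ and $M=1/\varepsilon_n$. This gives $\mathbb{E}\operatorname{dist}(g,K)^2\le2\varepsilon_n^4n$. Lemma 3.3 then gives

$$\operatorname{vol}(K)^{1/n}\ge\big(1-O(\varepsilon_n^2\log n)\big)\sqrt{2\pi e},$$

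which contradicts (A2) for large $n$. □

## 4 Proof of Hardness

In §4.1 and §4.2 we fix $b$, take $n$ sufficiently large in terms of $b$, and consider a compact convex set $K$ with

$$0\in K\subset n^b\mathcal{B},\qquad \Theta=\Theta(K),\qquad \vartheta:=\|\Theta\|_F^2\ge n^{0.86}. \tag{4.1}$$

We first construct a random linear map along which $\Phi_K$ is approximately a radial function plus a multiple of a given cubic form. We then recover the maximum of that form from one quadratic subproblem over $K$.

### 4.1 Encoding the cubic form

Let $T$ be admissible on $\mathbb{R}^m$ with $m\le n^{1/100}$, and let $0<\eta\le1$. Let $G$ be an $n\times m$ matrix with independent standard Gaussian columns $G_1,\dots,G_m$. Define

$$A=G+\eta W,\qquad\text{where $W$ has columns}\quad W_j=\sum_{k,l}T_{jkl}\,\Theta[G_k,G_l]. \tag{4.2}$$

Put $Q(x)=\Theta[x,x]-\mathbb{E}\,\Theta[g,g]$. For $s\ge0$, define

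$$u(s)=\mathbb{E}\,\Phi_{sK}(g),\qquad c(s)=\mathbb{E}\big[Q(g)^T\nabla\Phi_{sK}(g)\big].$$

These two functions do not depend on $T$. By (3.1), and since $\mathbb{E}\|Q(g)\|^2=2\vartheta\le4n$ and $\|\nabla\Phi_{sK}(x)\|\le\|x\|$, they satisfy

$$u(0)=n/2,\qquad c(0)=0,\qquad c(1)=\vartheta,\qquad |c(s)|\le2n. \tag{4.3}$$

We use two standard inequalities. For a $C^1$ function $Z$ of a standard Gaussian vector and $p\ge2$, Pisier (1986) gives

$$\|Z-\mathbb{E}Z\|_{L^p}\le C\sqrt p\,\big\|\|\nabla Z\|\big\|_{L^p}. \tag{4.4}$$

For symmetric $n\times n$ matrices $B_i$ with $\|\sum_iB_i^2\|\le v$, Tropp (2012) gives

$$\mathbb{P}\Big(\big\|\textstyle\sum_ig_iB_i\big\|\ge t\Big)\le2n\,e^{-t^2/(2v)}. \tag{4.5}$$

**Lemma 4.1.** *With probability at least $0.9$, we have $\|G\|_F\le n$ and*

$$-n^{2/3}\le\Phi_{sK}(A\theta)-u(s)-\eta\,c(s)T(\theta)\le\eta^2\vartheta+n^{2/3} \tag{4.6}$$

*for all $s\in[0,\sqrt n]$ and all unit vectors $\theta\in\mathbb{R}^m$.*

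**Proof:** Fix $s$ and $\theta$, and put $Z=\Phi_{sK}(A\theta)$. The matrix $U=T[\theta]$ is symmetric, has zero diagonal and satisfies $\|U\|_F\le1$. In terms of $U$,

$$W\theta=\sum_{k\ne l}U_{kl}\,\Theta[G_k,G_l].$$

*The mean.* The random vectors $\Theta[G_k,G_l]$ with $k<l$ are orthogonal in $L^2$, and each has mean square norm $\vartheta$. Hence $\mathbb{E}\|W\theta\|^2=2\|U\|_F^2\vartheta\le2\vartheta$.

The vector $\xi=G\theta$ is standard Gaussian. The vectors $G_k-\theta_k\xi$ are independent of $\xi$ and have cross-covariances $(\delta_{kl}-\theta_k\theta_l)I$. Thus $\mathbb{E}[G_kG_l^T\mid\xi]=\theta_k\theta_l(\xi\xi^T-I)$ for $k\ne l$, and so

$$\mathbb{E}[W\theta\mid\xi]=T(\theta)\,Q(\xi).$$

Since $\Phi_{sK}$ is convex with a 1-Lipschitz gradient,

$$0\le Z-\Phi_{sK}(\xi)-\eta\,(W\theta)^T\nabla\Phi_{sK}(\xi)\le\tfrac12\eta^2\|W\theta\|^2.$$

Taking expectations gives

$$0\le\mathbb{E}Z-u(s)-\eta\,c(s)T(\theta)\le\eta^2\vartheta. \tag{4.7}$$

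*The fluctuation.* Put $L=1+2\sum_k\|\Theta[G_k]\|$. Writing $W\theta=\sum_k\Theta[G_k]\,GUe_k$ shows that $\|A\theta\|\le L\|G\|_F$. As a function of $G$, the derivative of $A\theta$ in the direction $H$ is

$$H\theta+2\eta\sum_k\Theta[G_k]\,HUe_k,$$

which has norm at most $L\|H\|_F$. Since $\|\nabla\Phi_{sK}(A\theta)\|\le\|A\theta\|$, it follows that

$$\|\nabla_GZ\|_F\le L^2\|G\|_F.$$

By symmetry of $\Theta$, we have $v^T\big(\sum_i\Theta[e_i]^2\big)v=\|\Theta[v]\|_F^2$. So (3.2) and (4.5) give $\mathbb{P}(\|\Theta[G_k]\|\ge t)\le2ne^{-t^2/4}$. For $p=n^{1/20}$ we deduce that $\|L\|_{L^{3p}}\le Cm\sqrt p$. Also $\|\|G\|_F\|_{L^{3p}}\le C\sqrt{mn}$. By (4.4) and Hölder's inequality,

$$\|Z-\mathbb{E}Z\|_{L^p}\le Cm^{5/2}p^{3/2}\sqrt n\le Cn^{0.6}.$$

Markov's inequality now gives

$$\mathbb{P}\big(|Z-\mathbb{E}Z|>\tfrac12n^{2/3}\big)\le e^{-p}. \tag{4.8}$$

*Uniformity.* We have $\operatorname{dist}(A\theta,sK)\le\|A\|$. When $(s,\theta)$ is replaced by $(s',\theta')$, this distance changes by at most $\|A\|\|\theta-\theta'\|+n^b|s-s'|$. The bound $\|A\|\le L\|G\|_F$ gives $\mathbb{E}\|A\|^2\le n^2$. With probability $1-o(1)$ we therefore have $\|A\|\le n^2$ and $\|G\|_F\le n$. On this event both $Z$ and $\mathbb{E}Z$ are Lipschitz in $(s,\theta)$ with constant $O(n^{b+4})$.

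The parameter set has an $n^{-b-5}$-net with $\exp(O(m\log n))=e^{o(p)}$ points. Applying (4.8) at each of them shows that, with probability $1-o(1)$, $|Z-\mathbb{E}Z|\le n^{2/3}$ for all $(s,\theta)$. Together with (4.7), this proves (4.6). □

### 4.2 Recovering the maximum of the form

We know little about $u(s)$ and $c(s)$ away from $s=1$. The next Lemma shows that convexity is enough.

**Lemma 4.2.** *Let $t^-,t^+$ satisfy* (2.1) *and put $\eta=\Delta/2$. There are numbers $\gamma,\lambda$ of magnitude $O(n)$, independent of $T$, with the following property. Whenever* (4.6) *holds throughout its stated range, we have $A^TA-2\lambda I\succeq I$, and the quadratic*

$$q(x)=\gamma+\tfrac12\|x\|^2-\tfrac12x^TA(A^TA-2\lambda I)^{-1}A^Tx \tag{4.9}$$

*satisfies*

$$\min_Kq\ge0\ \text{ if }\|T\|\le t^-,\qquad\qquad \min_Kq\le-1/n\ \text{ if }\|T\|\ge t^+.$$

**Proof:** The set $\{(z,s):s\ge0,\ z\in sK\}$ is convex, so $\operatorname{dist}(x,sK)$ is convex in $s$. It is also nonincreasing in $s$, because $0\in K$. Hence $u$ is convex and nonincreasing.

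Let $-2\gamma_0\le0$ be a subgradient of $u$ at $1$, and put $w=u(1)+\gamma_0$. Then

$$u(s)+\gamma_0s^2\ge w+\gamma_0(s-1)^2\ge w\qquad\text{for all } s\ge0. \tag{4.10}$$

The case $s=0$ gives $2\gamma_0\le u(0)-u(1)$. So $\gamma_0\le n/4$ and, by (3.3),

$$w\le\tfrac12\big(u(0)+u(1)\big)\le n/2-\vartheta/8. \tag{4.11}$$

Set $\gamma=\gamma_0+1$, and define for $t\ge0$

$$V(t)=\inf_{0\le s\le\sqrt n}\big\{u(s)+\gamma s^2-\eta t|c(s)|\big\}.$$

This function is concave and nonincreasing. By (4.10), $V(0)\ge w$. Taking $s=1$ gives $V(t)\le w+1-\eta t\vartheta$. Concavity therefore yields

$$V(t^-)-V(t^+)\ge\frac{\Delta}{t^+}\big(V(0)-V(t^+)\big)\ge\eta\Delta\vartheta-1=\tfrac12\Delta^2\vartheta-1. \tag{4.12}$$

Choose $\lambda=V(t^-)-n^{2/3}$. By (4.3) and (4.11),

$$-2n\le\lambda\le n/2-\vartheta/8+1-n^{2/3}.$$

The case $s=0$ of (4.6) gives $A^TA\succeq(n-2n^{2/3})I$. Hence $A^TA-2\lambda I\succeq(\vartheta/4-2)I\succeq I$.

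It follows that $q(x)=\gamma+\min_y\{\frac12\|x-Ay\|^2-\lambda\|y\|^2\}$. Exchanging the two minimisations gives

$$\min_Kq=\min_{y\in\mathbb{R}^m}F(y),\qquad\text{where } F(y)=\Phi_K(Ay)+\gamma-\lambda\|y\|^2.$$

For a unit vector $\theta$ and $s>0$,

$$F(\theta/s)=s^{-2}\big(\Phi_{sK}(A\theta)+\gamma s^2-\lambda\big). \tag{4.13}$$

Let $\Lambda$ be the minimum of $\Phi_{sK}(A\theta)+\gamma s^2$ over $s\in[0,\sqrt n]$ and unit $\theta$. Since the form $T$ is odd, $\min_\theta c(s)T(\theta)=-|c(s)|\,\|T\|$. Thus (4.6) implies

$$V(\|T\|)-n^{2/3}\le\Lambda\le V(\|T\|)+\tfrac14\Delta^2\vartheta+n^{2/3}. \tag{4.14}$$

Suppose that $\|T\|\le t^-$. Then $\Lambda\ge\lambda$, so (4.13) gives $F(y)\ge0$ whenever $\|y\|\ge n^{-1/2}$. For smaller $y$ we have $\lambda\|y\|^2\le\frac12<\gamma$, so again $F(y)\ge0$.

Suppose instead that $\|T\|\ge t^+$. Since $\Delta^2\vartheta\ge n^{0.76}$, inequalities (4.12) and (4.14) give

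$$\Lambda\le\lambda-\tfrac14\Delta^2\vartheta+2n^{2/3}+1\le\lambda-1.$$

A pair $(s,\theta)$ attaining $\Lambda$ has $s>0$, because $\frac12\|A\theta\|^2>\lambda$. By (4.13), $F(\theta/s)\le-s^{-2}\le-1/n$. □

### 4.3 The main theorem

**Theorem 4.3.** *Let $(K_n)$ be a well scaled sequence of convex bodies satisfying* (A1) *and* (A2) *for all large $n$. If $(K_n)$ is 2-tractable, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof:** Replace $K_n$ by the body $K=(K_n-x)/\sigma$ of Theorem 3.4. The new sequence is well scaled and 2-tractable, and it satisfies (4.1) with a larger $b$.

For $n=k^{200}$, store as advice approximations to $\Theta$ and to the numbers $\eta,\gamma,\lambda$ of Lemma 4.2 for each pair of thresholds in §2.2. Given an instance $T$, sample $G$, form (4.2) and (4.9), and compute $\min_Kq$ to within $1/(8n)$. By Lemmata 4.1 and 4.2, comparing the result with $-1/(2n)$ decides the instance with probability at least $0.9$.

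Only $O(\log n)$ bits are needed for each stored or sampled number. Indeed, on the event of Lemma 4.1 all the data are polynomially bounded and $A^TA-2\lambda I\succeq I$. The coefficients of $q$ are thus polynomially bounded, and they depend on the data with a polynomial Lipschitz constant in a neighbourhood of inverse polynomial radius. As $K\subset n^b\mathcal{B}$, inverse polynomial precision changes $\min_Kq$ by at most $1/(8n)$. The matrix $G$ can be sampled to this precision in polynomial time with failure probability $o(1)$.

We have obtained polynomial size randomised circuits for the clique problem. Amplifying the success probability and fixing the random bits (Adleman, 1978) gives deterministic ones. □

## 5 Application to Branch and Bound Cells

### 5.1 Enclosures of a box

The Gaussian density is at least $(2\pi e)^{-n/2}$ on $\sqrt n\,\mathcal{B}$, so

$$\operatorname{vol}(\sqrt n\,\mathcal{B})^{1/n}\le\sqrt{2\pi e}. \tag{5.1}$$

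To reach the circumscribed ball, we apply Theorem 4.3 to a random point of the cube with almost all of its coordinates equal to $\pm1$.

**Theorem 5.1.** *Let $(K_n)$ be a well scaled sequence of convex bodies such that, for all large $n$,*

$$[-1,1]^n\subset K_n\qquad\text{and}\qquad\operatorname{vol}(K_n)\le(1-2\varepsilon_n)^n\operatorname{vol}(\sqrt n\,\mathcal{B}).$$

*Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the sequence is not 2-tractable and has no polynomial time bounding rule of order three.*

**Proof:** Put $\beta=3\varepsilon_n/2$. Let $Y$ be uniform on $[-1,1]$ with probability $\beta$, and uniform on $\{-1,1\}$ otherwise. It has mean zero and variance $v=1-\varepsilon_n$. For smooth $h$,

$$\operatorname{Var}h(Y)\le\frac14\Big(\int_{-1}^1|h'|\Big)^2\le\frac12\int_{-1}^1(h')^2\le\frac1\beta\,\mathbb{E}\,h'(Y)^2.$$

Let $X=v^{-1/2}(Y_1,\dots,Y_n)$, where the $Y_i$ are independent copies of $Y$. This vector is isotropic and lies in $v^{-1/2}K_n$. By tensorisation of the variance, its Poincaré constant is at most $1/(\beta v)\le1/\varepsilon_n$ for large $n$. So $v^{-1/2}K_n$ satisfies (A1). It also satisfies (A2), by (5.1) and the inequality $1-2\varepsilon_n\le(1-\varepsilon_n)^{3/2}$. Now apply Theorem 4.3 and Lemma 2.1. □

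Consequently, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, every well scaled 2-tractable sequence of convex enclosures of the cube satisfies

$$\limsup_{n\to\infty}\Big(\frac{\operatorname{vol}(K_n)}{2^n}\Big)^{1/n}\ge\sqrt{\frac{\pi e}{2}}.$$

By (1.2), the balls of Fowkes et al. (2011) attain equality.

Convexity cannot be dropped. The union of the cube and its circumscribed sphere has volume $2^n$, yet quadratics can be minimised over it efficiently. A nonconvex quadratic attains its minimum over the ball on the sphere, and a convex one can be minimised over the cube and the sphere separately.

Some allowance in the volume is also necessary. Intersecting the ball with $k=O(\log n)$ of the slabs $|x_i|\le1$ multiplies its volume by at most $0.8^k$ for large $n$. The slabs define a polyhedron with $3^k$ faces, so the subproblem remains polynomially solvable (Bienstock and Michalka, 2014). Any fixed polynomial factor can be saved in this way.

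### 5.2 General cells

A covering need not be built from boxes, so we also give a condition that refers only to the cell. Let $z$ and $\Sigma$ be the mean and covariance of a uniform random point of $K$. The *inertia ellipsoid*

$$\mathcal{E}(K)=\{x:(x-z)^T\Sigma^{-1}(x-z)\le n+2\}$$

has the same mean and covariance. By Markov's inequality it contains at least a fraction $2/(n+2)$ of the volume of $K$.

**Theorem 5.2.** *Let $(K_n)$ be a well scaled sequence of convex bodies such that, for all large $n$,*

$$\operatorname{vol}(K_n)\le(1-2\varepsilon_n)^n\operatorname{vol}(\mathcal{E}(K_n)).$$

*Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the sequence is not 2-tractable and has no polynomial time bounding rule of order three.*

**Proof:** A uniform random point of $K_n'=\Sigma^{-1/2}(K_n-z)$ is isotropic. Such a body lies in $(n+1)\mathcal{B}$ (Kannan, Lovász, and Simonovits, 1995, Theorem 4.1). Since $K_n$ contains a ball of radius $n^{-b}$, it follows that $\|\Sigma^{-1/2}\|\le(n+1)n^b$. Also $\|\Sigma^{1/2}\|\le n^b$ and $\|z\|\le n^b$. Thus $(K_n')$ is well scaled, and it is 2-tractable if $(K_n)$ is.

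Every isotropic log-concave vector in $\mathbb{R}^n$ has Poincaré constant at most $C\log n$ (Klartag, 2023, Theorem 1.2 and (1.4)), so (A1) holds for large $n$. By (5.1),

$$\operatorname{vol}(K_n')^{1/n}\le(1-2\varepsilon_n)(1+1/n)\sqrt{2\pi e},$$

which gives (A2). Now apply Theorem 4.3 and Lemma 2.1. □

## 6 Fourth Order Bounds

Nesterov's result excludes a polynomial time bound of fourth order on balls. We now extend it to every well scaled convex shape. The idea, which goes back to the quotient of subspace theorem of Milman (1985), is to find a ball as a linear image of a section of the cell.

For a compact convex set $S\ni0$ in a Euclidean space of dimension $d\ge2$, let $r(S)=\max_S\|x\|$ and $w(S)=\mathbb{E}\max_Sg^Tx$. We use the $M^*$ bound and the Gaussian form of the Dvoretzky-Milman theorem (see Vershynin, 2018, §9.4 and §11.3):

(F1) There is a subspace $E$ of dimension $\lceil d/2\rceil$ with $r(S\cap E)\le Cw(S)/\sqrt d$.

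(F2) If $C\sqrt m\,r(S)/w(S)\le\zeta<1$, there is a linear map $\Gamma$ into $\mathbb{R}^m$ with $(1-\zeta)\mathcal{B}\subset\Gamma S\subset(1+\zeta)\mathcal{B}$.

**Theorem 6.1.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no well scaled sequence of convex bodies is 3-tractable or has a polynomial time bounding rule of order four.*

**Proof:** After a translation, and increasing $b$, we may assume that $n^{-b}\mathcal{B}\subset K_n\subset n^b\mathcal{B}$.

Start with $S=K_n$. As long as $w(S)<n^{1/4}r(S)$, replace $S$ by the section given by (F1). After $j$ steps the dimension is at least $n/2^j$. For large $n$, each of the first $\lfloor10b\rfloor+1$ steps therefore multiplies $r(S)$ by at most $n^{-1/5}$. Since $r(S)$ always lies in $[n^{-b},n^b]$, the process stops within $10b$ steps. We obtain a section $S=K_n\cap E$ with $w(S)\ge n^{1/4}r(S)$.

For $m\le n^{1/100}$, apply (F2) with $\zeta=n^{-1/5}$. The resulting map satisfies $\|\Gamma\|\le2n^b$ on $E$. Let $P$ be the orthogonal projector onto $E$. For admissible $T$, consider the cubic

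$$q(x)=-T(\Gamma Px)+8n^{8b}\zeta^{-2}\|x-Px\|^2,$$

whose coefficients are polynomially bounded. Restricting to $x\in S$ gives $\min_{K_n}q\le-(1-\zeta)^3\|T\|$.

For a lower bound, let $x\in K_n$. If $\|x-Px\|>\zeta n^{-b}$, the second term of $q$ exceeds $8n^{6b}\ge|T(\Gamma Px)|$, so $q(x)\ge0$. Otherwise $Px\in(K_n+\zeta K_n)\cap E=(1+\zeta)S$, so $q(x)\ge-(1+\zeta)^6\|T\|$.

Hence $-\min_{K_n}q$ is within $7\zeta$ of $\|T\|$ for large $n$, and $7\zeta=o(\Delta)$ by (2.1). Storing approximations to $P$ and $\Gamma P$ for each $m$ as advice, we see that 3-tractability would give polynomial size circuits for the clique problem. Lemma 2.1 gives the statement about bounding rules. □

## 7 Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, two features of the overlapping ball method cannot be improved by choosing other well scaled convex cells. Three is the highest integer order of a polynomial time bounding rule. Among enclosures of a cube that admit a third order rule, the circumscribed ball has the least upper exponential rate of overlap, namely $\sqrt{\pi e/2}$.

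These are lower bounds for the subproblem on a single cell. They do not exclude savings from lower order bounds, or from placing balls on a better lattice. We have not optimised the exponent in $\varepsilon_n$, and a gap remains below the exponential scale. A polynomial factor in volume can be saved, whereas under our assumption a factor $\exp(3n^{0.99})$ cannot be saved for all large $n$. We do not know whether saving $\exp(n^a)$ forces hardness for every fixed $a>0$.
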